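# Aggregation of ordered smoothers in noise of unknown color

Claude

*Autonomous unpublished manuscript*

A vector is to be recovered in correlated Gaussian noise whose covariance matrix is unknown. The noise variances are assumed to follow a power law with unknown level and unknown exponent, up to a relative error of known order. The correlation matrix is only assumed to be bounded in norm. This covers regression with heteroscedastic long-memory errors. The signals considered are those whose oracle risk is smaller than the total noise energy by some power of the sample size. For smoothing splines, the remainder terms attainable in oracle inequalities with leading constant one are characterized, up to constants, by two explicit inequalities. The sufficiency part holds for ordered smoothers that satisfy a tail condition. When the relative error vanishes at least linearly at zero frequency, this gives the exact range of oracle risks on which cubic splines can be tuned with a bounded remainder, and the best remainder of power form.

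**Keywords:** *aggregation; ordered smoothers; oracle inequality; unknown covariance; long memory*

## 1 Introduction

The subject of this paper is the tuning of a smoother when the noise is correlated and its covariance is not known. The benchmark is the oracle risk $r$, the smallest risk in a given family of ordered smoothers such as smoothing splines.

In white Gaussian noise of known variance $\sigma^2$, this problem is well understood. Minimization of the unbiased risk estimate loses at most $C(\sigma\sqrt r+\sigma^2)$ to the oracle [1]. Exponential weighting [2] reduces the loss to $C\sigma^2\log(2+r/\sigma^2)$ [3]. Bellec and Yang [4] showed that $Q$-aggregation [5, 6] reduces it to $C\sigma^2$. Krymova [7] extended the logarithmic bound to correlated noise with a known, well-conditioned covariance matrix, and noted that in applications this matrix must be estimated.

An unknown covariance changes the problem, because slowly varying noise can be mistaken for signal; see the survey [8]. Asymptotic results on data-driven smoothing under dependence are given, for instance, in [9, 10]. Nonasymptotic results exist for white noise of unknown variance [6, 11, 12] and for independent heteroscedastic errors [13]. Dependent Gaussian errors, including long memory, are treated in [14, 15], where the leading constant exceeds one and the penalties in the theorems depend on the covariance. The inequalities with leading constant one in [16] require the covariance or an independent estimate of it.

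The aim here is to find which oracle inequalities with leading constant one remain possible when the level, the memory exponent and the correlations of the noise are all unknown. For the noise class of Section 2 and oracle risks up to $n^{-\varepsilon}$ times the total noise energy, Theorems 1 and 2 answer this question for smoothing splines, up to constants.

One consequence concerns equidistant regression with a function of bounded variation and modulated fractional Gaussian errors. Without knowing the Hurst index, the noise level or the modulation, one can match the best cubic spline in the cosine basis up to a constant times the largest eigenvalue of the covariance, for large $n$ (Corollary 3).

## 2 Problem Statement

The observations are

$$Y_i=\theta_i+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where $\xi$ is a centered Gaussian vector. Its covariance matrix $\Sigma$, with diagonal entries $s_i$, is unknown.

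Fix $a>0$, $L\geqslant2$ and an interval $\Lambda=[\lambda_-,\lambda_+]\subset[0,1)$. For a *level* $\sigma>0$ and a *color* $\lambda\in\Lambda$, let $\mathcal S(\sigma,\lambda)$ consist of the covariance matrices with the following properties.

- **S1.** $z^\intercal\Sigma z\leqslant L\sigma^2\sum_i i^{-\lambda}z_i^2$ for all $z\in\mathbb R^n$.
- **S2.** $s_i\geqslant\sigma^2i^{-\lambda}/L$ for all $i$.
- **S3.** $|s_i/(\sigma^2i^{-\lambda})-1|\leqslant L(i/n)^a+u_i$ for some $u_i\geqslant0$ with $\|u\|\leqslant L$.

Here $\|\cdot\|$ is the Euclidean norm. The statistician knows only $a$, $L$ and $\Lambda$. In particular, no bound on $\sigma$ is given. Put

$$q=1-\lambda,\qquad T=n^{q},\qquad \ell=\begin{cases}\log n,&\lambda_-<\lambda_+\ \text{(unknown color)},\\ 1,&\lambda_-=\lambda_+\ \text{(known color)}.\end{cases}$$

The largest eigenvalue $\sigma_{\max}^2$ of $\Sigma$ is of order $\sigma^2$, and $\operatorname{tr}\Sigma$ is of order $\sigma^2T$. For $\lambda>0$, the condition number of $\Sigma$ grows with $n$.

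The risk of an estimator is $R(\hat\theta,\theta)=\mathsf E\|\hat\theta-\theta\|^2$. The estimators to be aggregated are the coordinate-wise products $\hat\theta^h=h\cdot Y$, $h\in\mathcal H$.

**Definition 1.** *A closed set $\mathcal H\subset[0,1]^n$ is a set of ordered multipliers if every $h\in\mathcal H$ is nonincreasing in $i$ and any two elements are comparable coordinate-wise.*

The oracle risk is

$$r^{\mathcal H}(\theta)=\min_{h\in\mathcal H}\sum_{i=1}^n\big[(1-h_i)^2\theta_i^2+h_i^2s_i\big].$$

Write $k_h=\max(1,\|h\|^2)$. The following tail condition is used.

**Condition 1.** There are $A\geqslant1$ and $p>a+1$ such that, for all $g\in\mathcal H$ and $h\in\mathcal H\cup\{0\}$ with $h\leqslant g$,

$$g_i-h_i\leqslant A\,\frac{\|g-h\|}{\sqrt{k_g}}\Big(\frac{k_g}{i}\Big)^p\qquad\text{for } i>Ak_g. \tag{2}$$

Projection estimators satisfy it trivially. By Lemma 4 below, so do the spline multipliers with $p>a+1$:

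$$h_1^K=1,\qquad h^K_i=\frac1{1+[(i-1)/K]^p}\quad(i\geqslant2),\qquad K\in[0,\infty]. \tag{3}$$

Some restriction on the signal is unavoidable, since a signal drawn from $\mathcal N(0,M\Sigma)$ produces the same data as pure noise with covariance $(M+1)\Sigma$. Fix an arbitrarily small $\varepsilon\in(0,1-\lambda_+)$.

**Definition 2.** *A remainder is a Borel function $\psi_\lambda(x)\in[0,\infty]$ of $\lambda\in\Lambda$ and $x\geqslant1$ that is nondecreasing in $x$ and infinite for $x>n^{-\varepsilon}T$. An estimator $\hat\theta$ attains it if*

$$R(\hat\theta,\theta)\leqslant r^{\mathcal H}(\theta)+\sigma^2\psi_\lambda\Big(1+\frac{r^{\mathcal H}(\theta)}{\sigma^2}\Big) \tag{4}$$

*for all $\theta\in\mathbb R^n$, $\sigma>0$, $\lambda\in\Lambda$ and $\Sigma\in\mathcal S(\sigma,\lambda)$.*

A remainder may depend on $n$. Remainders are compared up to constants by means of the enlargement

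$$\psi^C_\lambda(x)=C+C\sup\big\{\psi_{\lambda'}(Cx):\ \lambda'\in\Lambda,\ |\lambda'-\lambda|\leqslant1/\log n\big\},\qquad C\geqslant1.$$

A change of $\lambda$ by $1/\log n$ changes $T$ only by a bounded factor.

Below, $c$, $C$ and $n_0$ are positive constants depending only on $a,L,\Lambda,A,p,\varepsilon$, and never on $\psi$. It is assumed throughout that $n\geqslant n_0$.

## 3 A Motivating Example

Suppose that a function $f$ on $[0,1]$ is observed as

$$Z_j=f(t_j)+b_j\zeta_j,\qquad t_j=\frac{j-1/2}{n},\quad j=1,\dots,n. \tag{5}$$

Here $\zeta$ is a centered stationary Gaussian sequence with $\mathsf E\zeta_j\zeta_l=\pi^{-1}\int_0^\pi\cos((j-l)\omega)F(\omega)\,d\omega$. The factors $b_j$ and the spectral density $F$ are unknown. It is assumed that, for some $F_0>0$ and $\lambda\in\Lambda$,

$$1\leqslant b_j\leqslant L_0,\qquad\sum_j|b_{j+1}-b_j|\leqslant L_0,\qquad\Big|\log\frac{F(\omega)}{F_0\,\omega^{-\lambda}}\Big|\leqslant L_0\,\omega^a. \tag{6}$$

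The last condition is the usual semiparametric model of long memory [17, 18]. It holds with $a=2$ for invertible ARMA processes ($\lambda=0$), for their fractional versions with $0<d<1/2$ ($\lambda=2d$), and for fractional Gaussian noise with $1/2\leqslant H<1$ ($\lambda=2H-1$).

The functions $\varphi_1=n^{-1/2}$ and $\varphi_i(t)=\sqrt{2/n}\cos(\pi(i-1)t)$, $2\leqslant i\leqslant n$, are orthonormal on the design. So the coefficients $Y_i=\sum_jZ_j\varphi_i(t_j)$ follow (1), and the loss equals $\sum_j[\hat f(t_j)-f(t_j)]^2$. Minimizing

$$\sum_j[Z_j-f(t_j)]^2+\alpha\int_0^1[f^{(m)}(t)]^2dt$$

over the span of the $\varphi_i$ gives the multipliers (3) with $p=2m$. The cubic case $p=4$ is the family used in the simulations of [7].

**Proposition 1.** *Under (6), the covariance of $Y$ lies in $\mathcal S(\sigma,\lambda)$ with $\sigma^2=F_0(n/\pi)^\lambda n^{-1}\sum_jb_j^2$, where $L$ depends only on $L_0$, $a$ and $\lambda_+$.*

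## 4 Corrected Aggregation of Ordered Smoothers

Fix a remainder $\psi$. If $\mathcal H$ is infinite, keep only the largest element of each nonempty set $\{h\in\mathcal H:\|h\|^2\leqslant l\}$, $l=1,\dots,n$. Every $h$ is dominated by a retained $h'$ with $\|h'\|^2\leqslant\|h\|^2+1$, so the oracle risk grows by at most $L\sigma^2$.

The estimator is built in three steps. It involves two constants $C_\circ,\beta\geqslant1$, which are fixed in the proof.

**Estimating the noise.** Put

$$B_j=\{i:2^{j-1}<i\leqslant2^j\},\quad\delta_j=(2^j/n)^a,\quad S_j=\sum_{i\in B_j}Y_i^2,\quad W_j(\lambda)=\sum_{i\in B_j}i^{-\lambda}.$$

Let $j_0$ and $J$ be the smallest integers with $2^{j_0}\delta_{j_0}^2\geqslant\log^2n$ and $2^J\geqslant n^{1-\varepsilon/(2a+2)}$. Then $j_0<J$ and $\delta_{J+1}\leqslant n^{-c}$.

For $j_0\leqslant j\leqslant J$, let $\hat\lambda_j$ be the point of $\Lambda$ nearest to $1-\log_2(S_{j+1}/S_j)$, and let $\hat\sigma_j^2=S_j/W_j(\hat\lambda_j)$. This is a version of Robinson's averaged periodogram estimator [17]. Define

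$$\operatorname{dist}\big((\sigma,\lambda),(\sigma',\lambda')\big)=|\log(\sigma^2/\sigma'^2)|+|\lambda-\lambda'|\log n .$$

Following Lepski's principle [19] (see also [18]), let $(\hat\sigma,\hat\lambda)$ be the pair $(\hat\sigma_j,\hat\lambda_j)$ with the smallest $j\geqslant j_0$ such that its distance to $(\hat\sigma_l,\hat\lambda_l)$ is at most $2C_\circ\ell\delta_l$ for all $l\in[j,J]$. Set

$$\hat s_i=\hat\sigma^2i^{-\hat\lambda}\big[1+L(i/n)^a\big]. \tag{7}$$

**Weighting.** As in $Q$-aggregation [4–6], let $w=(w^h)$ be a probability vector minimizing

$$\frac12\Big\|Y-\sum_hw^h\hat\theta^h\Big\|^2+\sum_hw^h\Big[\frac12\|Y-\hat\theta^h\|^2+2\sum_ih_i\hat s_i\Big]. \tag{8}$$

**Correcting.** Put $\hat q=1-\hat\lambda$, $\hat x_h=k_h^{\hat q}$ and $P_h(N)=\hat x_h\ell^4(N/n)^{2a}(k_h/N)^{\hat q}$. Let

$$\mathcal J_h=\big\{j\in[j_0,J]:\ (k_h/2^j)^p\leqslant\delta_j,\ \ P_h(2^j)\leqslant\psi_{\hat\lambda}(\hat x_h)\big\}. \tag{9}$$

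Let the vector $\kappa^h$ equal $\kappa^h(j)=\beta\ell^2\delta_j(k_h/2^j)^{\hat q}$ on each block $B_j$ with $j\in\mathcal J_h$, and zero elsewhere. The estimator is

$$\bar\theta=\sum_hw^h\,(h+\kappa^h)\cdot Y. \tag{10}$$

The reason for the correction is as follows. Up to an event of negligible probability, the noise estimate can be poor only if some block beyond the cut-off carries signal. The oracle discards that signal, whereas $\kappa^h$ recovers a small part of it, enough to pay for the poor tuning. If the block carries no signal, the correction adds a variance of order $\sigma^2P_h(2^j)$. It is used only where $\psi$ can cover this cost.

For comparison, recall the results for known covariance. The remainder in [7] is $C\sigma^2_{\max}\log(2+r^{\mathcal H}(\theta)/\sigma^2_{\min})$, where $\sigma_{\min}^2$ is the smallest eigenvalue of $\Sigma$ and $C$ depends on the condition number. In white noise, it is $C\sigma^2$ [4].

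For unknown covariance, the answer involves the exponents

$$\mu=\frac{a}{a+q},\qquad\eta=\frac{pa}{(p+a)q},$$

and the following two conditions, required for all $\lambda\in\Lambda$ and $1\leqslant x\leqslant y$:

$$\psi_\lambda(x)\geqslant x\Big(\frac xT\Big)^{2\eta}\ell^2; \tag{11}$$

$$\psi_\lambda(y)\geqslant x\Big(\frac yT\Big)^{2\mu}\ell^2\qquad\text{or}\qquad\psi_\lambda(x)\geqslant\frac{x^2}{y}\Big(\frac yT\Big)^{3\mu}\ell^4. \tag{12}$$

The next two theorems are the main result.

**Theorem 1.** *Let $\mathcal H$ be a set of ordered multipliers satisfying Condition 1. If a remainder $\psi$ satisfies (11) and (12), then $\bar\theta$ attains $\psi^C$.*

**Theorem 2.** *Let $\mathcal H$ be the spline family (3) with $p>a+1$. If some estimator attains a remainder $\psi$, even for diagonal $\Sigma$ only, then $\psi^C$ satisfies (11) and (12).*

Rules that output a single spline, such as any form of cross-validation or marginal likelihood, obey a stronger lower bound.

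**Theorem 3.** *If the estimator in Theorem 2 has the form $h^{\hat K}\cdot Y$ with a data-driven $\hat K$, then $\psi^C_\lambda(x)\geqslant x(x/T)^{2\mu}\ell^2$ for all $\lambda\in\Lambda$ and $x\geqslant1$.*

In the corollaries, $\mathcal H$ is as in Theorem 1, $a\geqslant1$, $p\geqslant3$, and $r=r^{\mathcal H}(\theta)$. The bounds are uniform in $\sigma>0$, $\lambda\in\Lambda$ and $\Sigma\in\mathcal S(\sigma,\lambda)$.

**Corollary 1.** *Let $x^*_\lambda=(T^{3\mu}/\ell^4)^{1/(1+3\mu)}$. There is an estimator with*

$$R(\bar\theta,\theta)\leqslant r+C\sigma^2\qquad\text{whenever } r\leqslant\sigma^2x^*_\lambda.$$

*For the splines (3), this range is exact. If, for all large $n$, some estimator has risk at most $r+B\sigma^2$ whenever $r\leqslant M\sigma^2x^*_\lambda$, then $M\leqslant C(1+B)$.*

For instance, take $a=2$ and $\lambda=0$. The threshold is $n^{2/3}$ if the noise is known to have short memory, and $n^{2/3}/\log^{4/3}n$ if long memory cannot be excluded.

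**Corollary 2.** *Let $\gamma=\mu+\sqrt{\mu^2+\mu}$. There is an estimator with*

$$R(\bar\theta,\theta)\leqslant r\Big[1+C\Big(\frac r{\operatorname{tr}\Sigma}\Big)^{\gamma}\ell^{2+2/\gamma}\Big]+C\sigma^2\qquad\text{whenever } r\leqslant n^{-\varepsilon}\operatorname{tr}\Sigma.$$

*For the splines (3) and $\varepsilon<(1-\lambda_+)/12$, no estimator satisfies this bound with the first constant replaced by $o(1)$, whatever the second constant is.*

Since $\gamma>2\mu$, Theorem 3 shows that no choice of a single smoothing parameter achieves this exponent when $\varepsilon$ is small.

**Corollary 3.** *Consider the model (5), (6) with $1\leqslant a<3$, the family (3) with $p=4$, and the estimator of Corollary 1. For every $f$ of bounded variation,*

$$R(\bar\theta,\theta)\leqslant r+C\sigma_{\max}^2$$

*once $n$ exceeds a bound that also depends on $F_0$ and on the variation of $f$.*

## 5 Proofs

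The proof of Theorem 1 bounds the excess loss by a maximum over $h$ of three terms: a random fluctuation, the error of the penalty, and the effect of the correction. The first is controlled by the ordering, and the other two are played against each other. Theorems 2 and 3 rest on Gaussian priors that split one law of $Y$ into signal and noise in different ways.

### 5.1 Auxiliary facts

The estimator is scale equivariant, so let $\sigma=1$. Put $\|d\|_\lambda^2=\sum_id_i^2i^{-\lambda}$ and $x_h=k_h^q$.

**Lemma 1.** *Let $h\leqslant g$ be as in Condition 1 and $d=g-h$. Then, for $b\in\{0,a\}$,*

$$\|d\|^2k_g^{-\lambda}\leqslant C\|d\|_\lambda^2,\qquad\sum_id_ii^{-\lambda}(i/n)^b\leqslant C\|d\|_\lambda\sqrt{x_g}\,(k_g/n)^b.$$

*In particular, $\|d\|_\lambda^2\geqslant cx_g$ if $k_g>4k_h$.*

*Proof.* Write $k=k_g$. By (2), the indices $i>A'k$ contribute at most $\|d\|^2/2$ to $\|d\|^2$ if $A'$ is a large constant. Hence $\|d\|^2\leqslant2(A'k)^\lambda\|d\|_\lambda^2$.

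In the second sum, treat the indices $i\leqslant Ak$ by the Cauchy–Schwarz inequality. By (2) and $p>b+1$, the other indices contribute at most $C\|d\|k^{1/2-\lambda}(k/n)^b$, and the first inequality applies. Finally, $k_g>4k_h$ implies $\|d\|\geqslant\sqrt{k_g}/2$. ∎

In the rest of Sections 5.1 and 5.2, $\mathcal H$ is the finite family used in (8), $g$ is its oracle, and $r=R(\hat\theta^g,\theta)$. For $h\in\mathcal H$, write $d=h-g$ and

$$\tau_h=\sum_id_i^2(\theta_i^2+s_i),\qquad X_h=\sum_i\Big(2d_i-\frac{d_i^2}2\Big)\theta_i\xi_i+\sum_i\Big(2d_i-\frac{d_i^2}4\Big)(\xi_i^2-s_i),$$

$$\Pi_h=2\sum_id_i(s_i-\hat s_i),\qquad U_h=2\langle\kappa^h\cdot Y,\hat\theta^h-\theta\rangle+5\|\kappa^h\cdot Y\|^2.$$

The next lemma extends the basic inequality of $Q$-aggregation [4, 6] to the corrected estimator.

**Lemma 2.** *Almost surely,*

$$\|\bar\theta-\theta\|^2-\|\hat\theta^g-\theta\|^2\leqslant\max_h\Big(X_h-\frac{\tau_h}8\Big)+\max_h\Big(\Pi_h+U_h-\frac{\tau_h}8\Big).$$

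*Proof.* Let $\tilde\theta=\sum_hw^h\hat\theta^h$. For every vector $z$,

$$\sum_hw^h\|\hat\theta^h-z\|^2=\sum_hw^h\|\hat\theta^h-\tilde\theta\|^2+\|\tilde\theta-z\|^2. \tag{13}$$

The derivative of (8) at $w$ towards the vertex $g$ is nonnegative. By (13) with $z=Y$ and $z=\hat\theta^g$, this means that

$$\|Y-\tilde\theta\|^2-\|Y-\hat\theta^g\|^2\leqslant-\sum_hw^h\Big[\frac12\|d\cdot Y\|^2+2\langle d,\hat s\rangle\Big].$$

Adding $2\langle\xi,\tilde\theta-\hat\theta^g\rangle$ turns the left-hand side into $\|\tilde\theta-\theta\|^2-\|\hat\theta^g-\theta\|^2$.

Next, convexity and $2\langle z,z'\rangle\leqslant4\|z\|^2+\|z'\|^2/4$ give

$$\|\bar\theta-\theta\|^2-\|\tilde\theta-\theta\|^2\leqslant\sum_hw^h\Big[U_h+\frac14\|\hat\theta^h-\tilde\theta\|^2\Big]\leqslant\sum_hw^h\Big[U_h+\frac14\|d\cdot Y\|^2\Big].$$

Add the two bounds and use $2\langle\xi,d\cdot Y\rangle-2\langle d,s\rangle-\|d\cdot Y\|^2/4=X_h-\tau_h/4$. ∎

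The following is a colored-noise version of the ordered-process bounds in [1, 4].

**Lemma 3.** $\mathsf E\max_h(X_h-\tau_h/8)\leqslant C$.

*Proof.* By S1, the norm of $\Sigma$ is at most $L$. Therefore $\operatorname{Var}\sum_iz_i\xi_i\leqslant L\|z\|^2$ and

$$\operatorname{Var}\sum_iz_i\xi_i^2=2\sum_{i,l}z_iz_l\Sigma_{il}^2\leqslant2\sum_iz_i^2(\Sigma^2)_{ii}\leqslant2L\sum_iz_i^2s_i.$$

Let $g\leqslant h\leqslant h'$ or $g\geqslant h\geqslant h'$, and put $d'=h'-g$. Then $(d_i'-d_i)^2\leqslant d_i'^2-d_i^2$. The coefficients of $X_h$ are Lipschitz in $d_i$, so $\mathsf E(X_{h'}-X_h)^2\leqslant C(\tau_{h'}-\tau_h)$. Moments of Gaussian polynomials of degree two are equivalent, whence $\mathsf E(X_{h'}-X_h)^4\leqslant C(\tau_{h'}-\tau_h)^2$.

Móricz's inequality [20] states that if $t_0\leqslant\dots\leqslant t_m$ and $\mathsf E(Z_l-Z_i)^4\leqslant(t_l-t_i)^2$ for all $i<l$, then $\mathsf E\max_l(Z_l-Z_0)^4\leqslant C(t_m-t_0)^2$. Apply it on each side of $g$. For $X^*(t)=\max\{|X_h|:\tau_h\leqslant t\}$, this gives $\mathsf EX^*(t)^4\leqslant Ct^2$. Thus

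$$\mathsf E\max_h\Big(X_h-\frac{\tau_h}8\Big)\leqslant\mathsf EX^*(1)+\sum_{l\geqslant0}\mathsf E\big(X^*(2^{l+1})-2^{l-3}\big)_+\leqslant C+C\sum_{l\geqslant0}\frac{2^{2l}}{2^{3l}}.\qquad∎$$

### 5.2 Proof of Theorem 1

One may assume $r\leqslant2n^{q-\varepsilon}$, since otherwise the remainder is infinite. By S2 and Lemma 1 with $h=0$, one has $x_g\leqslant C(1+r)$. In view of Lemmas 2 and 3, it remains to bound the expectation of $\max_h(\Pi_h+U_h-\tau_h/8)$.

It is used repeatedly that a fixed positive power of $\delta_J$ times a fixed power of $\log n$ tends to zero.

**Step 1: blocks that carry signal.** Put $V_j=2^{jq}$ and $\Theta_j=\sum_{i\in B_j}\theta_i^2$. Note that $V_j/2\leqslant W_j(\lambda)\leqslant V_j$. Call $j\in[j_0,J+1]$ *occupied* if $\Theta_j>\delta_jV_j$. For such $j$,

$$r\geqslant\delta_jV_j/(8L). \tag{14}$$

Indeed, if $g\leqslant1/2$ on $B_j$, the squared bias of $\hat\theta^g$ is at least $\Theta_j/4$. Otherwise $g_i>1/2$ for all $i\leqslant2^{j-1}$, and the variance is at least $V_j/(8L)$.

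For $j\in\{J,J+1\}$, one has $\delta_jV_j=n^q(2^j/n)^{a+q}\geqslant n^{q-\varepsilon/2}$, so these indices are not occupied. Let $j^*$ be the largest occupied index, or $j^*=j_0-1$ if there is none. Then $j^*<J$.

**Step 2: the noise estimate.** Let $\Omega$ be the event that, for all $j\in[j_0,J+1]$,

$$\Big|\sum_{i\in B_j}(\xi_i^2-s_i)\Big|\leqslant\delta_jV_j,\qquad\Big|\sum_{i\in B_j}\theta_i\xi_i\Big|\leqslant(2^{-j\lambda}\Theta_j)^{1/2}\log n. \tag{15}$$

The covariance of $(\xi_i)_{i\in B_j}$ has norm at most $2L\,2^{-j\lambda}$, and $2^j\delta_j^2\geqslant\log^2n$. Bernstein's inequality for weighted chi-square sums and the Gaussian tail bound give $\mathsf P(\Omega^c)\leqslant\exp(-c\log^2n)$. The rest of this step and Steps 3–5 take place on $\Omega$, unless stated otherwise.

By S3 and $2^{-j/2}\leqslant\delta_j$, one has $|\sum_{i\in B_j}s_i-W_j(\lambda)|\leqslant C\delta_jV_j$. Together with (15), this gives $|S_j/W_j(\lambda)-1|\leqslant C\delta_j$ for $j>j^*$. Also $W_{j+1}(\lambda)/W_j(\lambda)=2^{1-\lambda}(1+O(2^{-j}))$. Hence, for $j^*<j\leqslant J$,

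$$|\hat\lambda_j-\lambda|\leqslant C\delta_j,\qquad|\log\hat\sigma_j^2|\leqslant C\delta_j+|\hat\lambda_j-\lambda|\log n.$$

If $\Lambda$ is a single point, then $\hat\lambda_j=\lambda$. In both cases, the distance from $(\hat\sigma_j,\hat\lambda_j)$ to $(1,\lambda)$ is at most $C_\circ\ell\delta_j$. This fixes $C_\circ$.

It follows that the index $j^*+1$ passes the test defining $(\hat\sigma,\hat\lambda)$, so the selected index is at most $j^*+1$. The triangle inequality yields

$$\operatorname{dist}\big((\hat\sigma,\hat\lambda),(1,\lambda)\big)\leqslant\Delta:=3C_\circ\ell\,\delta_{j^*+1}\leqslant n^{-c}. \tag{16}$$

In particular, $|\hat\lambda-\lambda|\leqslant1/\log n$, and $N^{\hat q}/N^q\in[1/2,2]$ for $1\leqslant N\leqslant n$.

**Step 3: the error of the penalty.** By S3, (7) and (16),

$$s_i-\hat s_i\leqslant i^{-\lambda}(C\Delta+u_i),\qquad\hat s_i-s_i\leqslant i^{-\lambda}\big(C\Delta+2L(i/n)^a+u_i\big).$$

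Use the first bound if $h\geqslant g$ and the second if $h\leqslant g$. Put $m_h=\max(x_h,x_g)$. Lemma 1 and $\sum_i|d_i|i^{-\lambda}u_i\leqslant L\|d\|_\lambda$ give

$$\Pi_h\leqslant C\|d\|_\lambda\big[1+\Delta\sqrt{m_h}+\sqrt{x_g}(k_g/n)^a\big].$$

By (11), $x_g(k_g/n)^{2a}\leqslant\psi_\lambda(x_g)$. Since $\tau_h\geqslant\|d\|_\lambda^2/L$,

$$\Pi_h-\frac{\tau_h}8\leqslant C_1\big[1+\psi_\lambda(x_g)+m_h\Delta^2\big]-\frac{\|d\|_\lambda^2}{16L}, \tag{17}$$

where $C_1$ does not depend on $\beta$.

**Step 4: the effect of the correction.** Let $j\in\mathcal J_h$ and $i\in B_j$. Then $k_h/2^j\leqslant\delta_J^{1/p}$, so $i>Ak_h$. Condition 1 gives $h_i\leqslant C(k_h/2^j)^p\leqslant C\delta_J$, and also $\kappa_i^h\leqslant\beta\ell^2\delta_J$. Thus $4h_i+10\kappa_i^h\leqslant1/2$. With $Y_i^2\leqslant2\theta_i^2+2\xi_i^2$, one obtains

$$U_h\leqslant\sum_i\kappa_i^h\Big[-\frac32\theta_i^2-2\theta_i\xi_i+(4h_i+10\kappa_i^h)\xi_i^2\Big]. \tag{18}$$

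This inequality also holds outside $\Omega$.

By (15), $2|\sum_{B_j}\theta_i\xi_i|\leqslant\Theta_j/2+2\log^2n$ and $\sum_{B_j}\xi_i^2\leqslant CV_j$. Therefore

$$U_h\leqslant1+C\beta^2M_h-\sum_{j\in\mathcal J_h}\kappa^h(j)\Theta_j,\qquad M_h=\sum_{j\in\mathcal J_h}\big[\hat x_h\ell^2\delta_j(k_h/2^j)^p+P_h(2^j)\big]. \tag{19}$$

The cost $M_h$ satisfies

$$M_h\leqslant Cx_h\ell^4\delta_J^2\qquad\text{and}\qquad M_h\leqslant C\hat\psi_h,\quad\text{where }\hat\psi_h=\psi_{\hat\lambda}(\hat x_h). \tag{20}$$

The first bound follows directly from (9).

For the second, define $N_*$ and $\delta_*$ by $(k_h/N_*)^p=(N_*/n)^a=\delta_*$. The first condition in (9) then reads $2^j\geqslant N_*$. Since $\delta_*=(k_h/n)^{pa/(p+a)}$, condition (11) at $\hat\lambda$ says that

$$\hat x_h\ell^2\delta_*^2\leqslant\hat\psi_h. \tag{21}$$

As $\delta_j(k_h/2^j)^p=\delta_*^2(N_*/2^j)^{p-a}$, the first terms in $M_h$ sum to at most $C\hat\psi_h$.

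If $N_*>2^J$, the set $\mathcal J_h$ is empty. Otherwise $\delta_*\leqslant\delta_J$, and there is a constant $c_0>0$ such that

$$P_h(N)=\hat x_h\ell^4\delta_*^{2+\hat q/p}\Big(\frac N{N_*}\Big)^{2a-\hat q}\leqslant n^{-2c_0}\,\hat\psi_h\Big(\frac N{N_*}\Big)^{2a-\hat q}. \tag{22}$$

If $2a-\hat q\leqslant c_0$, each of the at most $\log_2n$ terms $P_h(2^j)$ is at most $n^{-c_0}\hat\psi_h$. If $2a-\hat q>c_0$, these terms grow geometrically with ratio at least $2^{c_0}$, and each is at most $\hat\psi_h$ by (9). This proves (20).

**Step 5: compensation.** Suppose first that $k_h/k_g\notin[1/4,4]$. Then $\|d\|_\lambda^2\geqslant cm_h$ by Lemma 1. By (16) and the first bound in (20), the negative term in (17) absorbs both $C_1m_h\Delta^2$ and $C\beta^2M_h$.

Now let $k_h/k_g\in[1/4,4]$. Then $\hat x_h\leqslant C(1+r)$, and $M_h$ is controlled by the second bound in (20). Moreover,

$$C_1m_h\Delta^2\leqslant C_2E,\qquad E=\hat x_h\ell^2\delta_{j^*}^2,$$

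with a constant $C_2\geqslant1$ that does not depend on $\beta$. Fix $\beta=2C_2$. There are four cases.

1. If $2^{j^*}<N_*$, then $E\leqslant\hat\psi_h$ by (21).

2. If $2^{j^*}\geqslant N_*$ and $j^*=j_0-1$, then $\delta_{j^*}^2\leqslant2^{-j^*}\log^2n$. So $E\leqslant(k_h/2^{j^*})\log^4n\leqslant\delta_J^{1/p}\log^4n\leqslant1$.

3. If $j^*\in\mathcal J_h$, then $j^*$ is occupied and $\kappa^h(j^*)\Theta_{j^*}\geqslant\beta E/2=C_2E$. The gain in (19) cancels the error of the penalty.

4. In the remaining case, $j^*$ is occupied, $2^{j^*}\geqslant N_*$ and $P_h(2^{j^*})>\hat\psi_h$. By (22), $P_h(N_*)\leqslant\hat\psi_h$, so the power function $P_h$ is increasing. Put $y=\max(\hat x_h,\delta_{j^*}2^{j^*\hat q})$. By (14), $y\leqslant C(1+r)$. Define $N\geqslant2^{j^*}$ by $N^{\hat q}(N/n)^a=y$. At $\hat\lambda$ and $x=\hat x_h$, the right-hand sides in (12) equal $\hat x_h\ell^2(N/n)^{2a}\geqslant E$ and $P_h(N)>\hat\psi_h$. The second alternative fails, and so $E\leqslant\psi_{\hat\lambda}(y)$.

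Combining (17) and (19), one obtains on $\Omega$

$$\max_h\Big(\Pi_h+U_h-\frac{\tau_h}8\Big)\leqslant C\big[1+\psi_\lambda(C(1+r))+\psi_{\hat\lambda}(C(1+r))\big].$$

Since $|\hat\lambda-\lambda|\leqslant1/\log n$ and $r\leqslant r^{\mathcal H}(\theta)+L$, this is at most $\psi^C_\lambda(1+r^{\mathcal H}(\theta))$.

**Step 6: the complement of $\Omega$.** The test defining $\hat\sigma$, taken with $l=J$, always gives $\hat\sigma^2\leqslant2\hat\sigma_J^2\leqslant4S_J$. Since $J$ is not occupied, $S_J\leqslant2n+2\|\xi\|^2$. By (18), $U_h\leqslant2\|\xi\|^2$. Hence $\Pi_h+U_h\leqslant Cn(n+\|\xi\|^2)$ for all $h$. The event $\Omega^c$ therefore contributes at most $Cn^2\mathsf P(\Omega^c)^{1/2}\leqslant1$ to the expectation. ∎

### 5.3 Proofs of Theorems 2 and 3

**Lemma 4.** *The family (3) satisfies (2) with $A$ depending only on $p$.*

*Proof.* Let $g=h^K$ and take $A\geqslant4$. If $K\geqslant n-1$, then $k_g\geqslant n/4$ and there is nothing to check. Otherwise $K\leqslant4k_g$ and $g_i\leqslant(2K/i)^p$ for $i\geqslant2$. This settles the case $h=0$, because $\|g\|^2=k_g$.

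For $h=h^{K'}$ with $K'<K$,

$$g_i-h_i=z\,g_i(1-h_i),\qquad z=1-(K'/K)^p. \tag{23}$$

So $g_i-h_i\leqslant z(2K/i)^p$. If $K\geqslant1$, the indices with $K/2<i-1\leqslant K$ give $\|g-h\|\geqslant cz\sqrt K$. If $K<1$, the index $i=2$ gives $\|g-h\|\geqslant zK^p/4$. Either bound implies (2). ∎

*Proof of Theorem 2.* Fix $\lambda\in\Lambda$ and $1\leqslant x\leqslant y\leqslant n^{-\varepsilon}T$. For larger arguments, $\psi^C$ is infinite. To prove (11), take $\delta=(x/T)^\eta$ (case I). To prove (12), take $\delta=(y/T)^\mu$ (case II). Put $K=x^{1/q}$ and $N=n\delta^{1/a}$. Then

$$\text{I:}\quad(K/N)^p=\delta,\quad\delta N^q\leqslant x;\qquad\qquad\text{II:}\quad\delta N^q=y\geqslant K^q.$$

In both cases, $\delta\leqslant n^{-c}$ and $K/N\leqslant n^{-c}$. The claims are trivial if $x\delta^2\ell^2\leqslant1$, so one may assume $x\geqslant n^c$.

**Three noise models.** Let $\alpha=\delta\min(1,a)/2$.

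- If the color is unknown, let $\phi_i=(\log(N/i))_+$, and let $\lambda_0$ be the point of $[\lambda_-+\alpha,\lambda_+-\alpha]$ nearest to $\lambda$.
- If the color is known, let $\phi_i=\mathbf 1\{i\leqslant N\}$ and $\lambda_0=\lambda$.

Put $s_i=i^{-\lambda_0}$. For $\iota\in\{-1,0,1\}$, consider the diagonal covariance with entries $s_i^\iota=s_i\exp(-\iota\alpha\phi_i)$.

For unknown color, it belongs to the class with squared level $N^{-\iota\alpha}$ and color $\lambda_0-\iota\alpha$. Indeed, the power law is exact for $i\leqslant N$, and for $i>N$ the relative error is at most $2\alpha\log(i/N)\leqslant(i/n)^a$. For known color, the squared level is $e^{-\iota\alpha}$, and the relative error is at most $2\alpha\mathbf 1\{i>N\}\leqslant(i/n)^a$.

Since $\alpha\log n\to0$, S1 and S2 hold as well. For the same reason, the levels tend to one, the colors are within $1/\log n$ of $\lambda$, and $s_i^\iota=(1+o(1))i^{-\lambda}$ uniformly in $i$.

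Put $e_i^\iota=s_i-s_i^\iota$. For $\iota=\pm1$, one has $\alpha s_i\phi_i/2\leqslant\iota e_i^\iota\leqslant2\alpha s_i\phi_i$. Comparison with an integral gives

$$\sum_is_i\phi_i^m\leqslant CN^q,\qquad m=1,2,4. \tag{24}$$

**Three priors.** Let $\nu_i=[K/\max(1,i-1)]^p$. In model $\iota$, draw the $\theta_i$ independently from $\mathcal N(0,s_i\nu_i+e_i^\iota)$. The model $\iota=-1$ is used only in case I. There $\nu_i\geqslant\delta(N/i)^p\geqslant2\alpha\phi_i$, so its prior variances are nonnegative.

In every model, the $Y_i$ are independent $\mathcal N(0,v_i)$ with the same $v_i=s_i(1+\nu_i)$. Put $\bar h_i=\nu_i/(1+\nu_i)$, which equals $h_i^K$ for $i\geqslant2$. The posterior mean of $\theta_i$ is $(\bar h_i+e_i^\iota/v_i)Y_i$. Hence the Bayes risk $\mathcal B_\iota$ of an estimator $\bar h\cdot Y+D(Y)$ satisfies

$$\mathcal B_\iota(\bar h\cdot Y+D)-\mathcal B_\iota(\bar h\cdot Y)=\mathsf E\|D\|^2-2\,\mathsf E\sum_i\frac{D_ie_i^\iota Y_i}{v_i}. \tag{25}$$

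**The gain of the oracle.** Let $K'=K(1+z)^{1/p}$ with $|z|\leqslant1/2$, and $d=h^{K'}-\bar h$. For $D=d\cdot Y$, the right-hand side of (25) is $\sum_i(d_i^2v_i-2d_ie_i^\iota)$. The term $i=1$ is at most 2. For $i\geqslant2$,

$$d_i=\frac{z\nu_i}{(1+\nu_i)(1+(1+z)\nu_i)},$$

so that $\sum_{i\geqslant2}d_i^2v_i\leqslant4z^2\sum_is_i\min(1,\nu_i)\leqslant Cz^2x$.

Let $z$ have the sign of $\iota=\pm1$. Then $d_ie_i^\iota\geqslant0$ for all $i\geqslant2$. For $K/2<i-1\leqslant K$, one has $\nu_i\in[1,2^p]$, and $\phi_i\geqslant c\ell$ because $N/K\geqslant n^c$. Thus $\sum_{i\geqslant2}d_ie_i^\iota\geqslant c|z|\delta\ell x$. Taking $z=\iota c'\delta\ell$ with a small constant $c'$ gives, for all three values of $\iota$,

$$\mathsf E\,r^{\mathcal H}(\theta)\leqslant\mathcal B_\iota(h^{K'}\cdot Y)\leqslant\mathcal B_\iota(\bar h\cdot Y)+2-|\iota|\,G,\qquad G=c\,x\delta^2\ell^2. \tag{26}$$

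**Using the oracle inequality.** Put $x_\iota=y$ if $\iota=1$ in case II, and $x_\iota=x$ otherwise. The variance of $h^K\cdot Y$ is at most $Cx$. Its squared bias is a weighted sum of independent $\chi_1^2$ variables, with weights at most $s_i\min(1,\nu_i)+|e_i^\iota|\leqslant2$. By (24), the weights sum to at most $Cx_\iota$. Chernoff's bound shows that, with prior probability at least $1-2e^{-x}$,

$$r^{\mathcal H}(\theta)\leqslant Cx_\iota\qquad\text{and}\qquad\|\theta\|\leqslant n^{p+1}.$$

Project the estimator that attains $\psi$ onto the ball of radius $n^{p+1}$, and write the result as $\bar h\cdot Y+D$. On the above event, the projection does not increase the loss. The complement contributes at most $Cn^{2p+2}e^{-x/2}\leqslant1$ to the Bayes risk. So (4), (25) and (26) give, with $\Psi=\psi_\lambda^C$,

$$|\iota|\,G+\mathsf E\|D\|^2-2\,\mathsf E\sum_i\frac{D_ie_i^\iota Y_i}{v_i}\leqslant\Psi(x_\iota). \tag{27}$$

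In case I, average (27) over $\iota=\pm1$ and complete the square. Since $|e_i^{1}+e_i^{-1}|\leqslant Cs_i\alpha^2\phi_i^2$, the bound (24) yields

$$\Psi(x)\geqslant G-C\delta^4N^q\geqslant G-C\delta^3x\geqslant G/2.$$

In case II, $\iota=0$ gives $\mathsf E\|D\|^2\leqslant\Psi(x)$. Then $\iota=1$, the Cauchy–Schwarz inequality and (24) give

$$G\leqslant\Psi(y)+C\delta\sqrt{N^q\,\Psi(x)}.$$

Hence $\Psi(y)\geqslant G/2$ or $\Psi(x)\geqslant cG^2/(\delta^2N^q)\geqslant c\,x^2\delta^3\ell^4/y$.

After an increase of $C$, these conclusions are (11) and (12) for $\psi^C$. ∎

*Proof of Theorem 3.* Use case II with $y=x$. The loss of $h^{\hat K}\cdot Y$ is at most $2\|\theta\|^2+2\|\xi\|^2$, so (27) holds without the projection. Here $D=d\cdot Y$ with $d=h^{\hat K}-\bar h$. The sum in (27) is $\sum_id_ie_i^1\chi_i$, where the $\chi_i=Y_i^2/v_i$ are independent $\chi^2_1$ variables.

With probability at least $1-2ne^{-cx}$, all integers $M\in[K,N+1]$ satisfy

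$$\sum_{i\leqslant M}s_i\chi_i\leqslant CM^q,\qquad\sum_{M<i-1\leqslant2M}\chi_i\geqslant M/2. \tag{28}$$

The complement of this event and the term $i=1$ contribute at most 2 to the expectation of the sum. If $\hat K\leqslant K$, the other terms are nonpositive.

Let $\hat K>K$, $K_1=\min(\hat K,N)$ and $z=1-(K/\hat K)^p$. By (23), $d_i=zh_i^{\hat K}(1-h_i^K)$ for $i\geqslant2$. Also $e_i^1\leqslant C\delta\ell s_i\mathbf 1\{i\leqslant N\}$. Apply the first bound in (28) on the ranges with endpoints $\lceil2^lK_1\rceil$, $l\geqslant0$, and the second with $M=\lceil K_1\rceil$. This gives

$$\sum_{i\geqslant2}d_ie_i^1\chi_i\leqslant C\delta\ell\,zK_1^q,\qquad\|D\|^2\geqslant cz^2K_1^q.$$

Either $K_1\leqslant2K$ or $z\geqslant1/2$, so $zK_1^q\leqslant C(\sqrt x\,\|D\|+\|D\|^2)$. Now (27) with $\iota=0$ and $\iota=1$ yields $G\leqslant C\Psi(x)+C\sqrt{G\,\Psi(x)}$. Hence $\Psi(x)\geqslant cG$. ∎

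### 5.4 Proofs of the corollaries and of Proposition 1

For $a\geqslant1$ and $p\geqslant3$, one has $1/2\leqslant\mu<1$ and $2\mu<\gamma\leqslant3\mu\leqslant2\eta$. The last inequality is equivalent to $q(p+3a)\leqslant2pa$. The thresholds and power functions below change by bounded factors when $\lambda$ changes by $1/\log n$.

*Proof of Corollary 1.* The number $x_\lambda^*\leqslant T^{3/4}$ solves $x(x/T)^{3\mu}\ell^4=1$. Take $\varepsilon=(1-\lambda_+)/5$ and a constant $M\geqslant1$. Let $\psi_\lambda(x)=M^4$ for $x\leqslant Mx_\lambda^*$, and $\psi_\lambda(x)=\infty$ otherwise. Then (11) holds. In (12), the second alternative holds for $y\leqslant Mx^*_\lambda$ and the first for larger $y$. The constant in Theorem 1 does not depend on $M$, so a large $M$ gives the upper bound.

Conversely, the assumed estimator attains the remainder equal to $B$ for $x\leqslant Mx_\lambda^*$ and infinite beyond. Apply Theorem 2 with $x=y=cMx^*_\lambda$, where $c$ is so small that $\psi_\lambda^C(x)=C(1+B)$. For large $n$, the second right-hand side in (12) is the smaller one. Thus $C(1+B)\geqslant(cM)^{1+3\mu}$. ∎

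*Proof of Corollary 2.* Let $\psi_\lambda(x)=x(x/T)^\gamma\ell^{2+2/\gamma}$ for $x\leqslant n^{-\varepsilon/2}T$, and let it be infinite beyond. It satisfies (11). Since $(\gamma-1)(1+\gamma-2\mu)=3\mu-1$, the two alternatives in (12) read, on the finite range,

$$x/T\leqslant(y/T)^{1+\gamma-2\mu}\ell^{2/\gamma}\qquad\text{and}\qquad x/T\geqslant(y/T)^{1+\gamma-2\mu}\ell^{2/\gamma}.$$

One of them always holds, so Theorem 1 with $\varepsilon/2$ gives the upper bound.

For the converse, take $y=n^{-2\varepsilon}T$ and the $x$ that turns both alternatives into equalities. Then $1\leqslant x\leqslant y$, and $\psi_\lambda(x)\geqslant n^{q-12\varepsilon}\to\infty$ because $(1+\gamma)(1+\gamma-2\mu)<6$. A bound with $o(1)$ would give an attained remainder equal to $O(1)+o(\psi_\lambda)$ up to $n^{-3\varepsilon/2}T$. Its enlargement would violate (12) at $(x,y)$, contrary to Theorem 2. ∎

*Proof of Corollary 3.* Let $V$ be the variation of $f$. Summation by parts gives $|\theta_i|\leqslant V\sqrt n/(i-1)$ for $i\geqslant2$. So, for $K\geqslant1$, the risk of $h^K\cdot Y$ is at most $C(V^2n/K+\sigma^2K^q)$. By Proposition 1, $\sigma^2\geqslant cF_0n^\lambda$. The choice $K=\sqrt T$ gives $r/\sigma^2\leqslant C(1+V^2/F_0)\sqrt T$. On the other hand, $x_\lambda^*\geqslant T^{3/5}\ell^{-4}$, so Corollary 1 applies for large $n$. ∎

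*Proof of Proposition 1.* In this proof, constants depend only on $L_0$, $a$ and $\lambda_+$. For $t\in[0,n]$, put

$$G_i(t)=n^{-1/2}\sum_j\varphi_i(t_j)b_je^{\sqrt{-1}\,\pi jt/n},\qquad G_z=\sum_iz_iG_i,\qquad\bar b=\frac1n\sum_jb_j^2.$$

By (6), there is a function $v$ with $|v(t)|\leqslant C(t/n)^a$ such that

$$z^\intercal\Sigma z=\frac{\sigma^2}{\bar b}\int_0^nt^{-\lambda}e^{v(t)}|G_z(t)|^2dt.$$

Parseval's identity and summation by parts give, respectively,

$$\|z\|^2\leqslant\int_0^n|G_z|^2dt\leqslant L_0^2\|z\|^2,\qquad|G_i(t)|\leqslant\frac C{1+|t-i|}. \tag{29}$$

*Condition S2.* By (29), $\int_0^{\min(Ci,n)}|G_i|^2dt\geqslant1/2$ for a large $C$, which gives the claim.

*Condition S3.* Let $m_i=\int_0^n|G_i|^2dt$. Then $m_1=\bar b$, and $m_i-\bar b=n^{-1}\sum_jb_j^2\cos(2\pi(i-1)t_j)$ for $i\geqslant2$. The discrete Parseval identity gives $\sum_i(m_i-\bar b)^2\leqslant L_0^4$.

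On $[i/2,2i]$, one has $|(i/t)^\lambda e^{v(t)}-1|\leqslant C|t-i|/i+C(i/n)^a$. Elsewhere, this quantity is at most $C(1+(i/t)^\lambda)$, while $|G_i(t)|\leqslant C/\max(i,t)$. Integrating with the help of (29),

$$\Big|\frac{\bar b\,s_i}{\sigma^2i^{-\lambda}}-m_i\Big|\leqslant C\Big(\frac in\Big)^a+C\,\frac{\log(2i)}i.$$

The last term is square summable, which proves S3.

*Condition S1.* Let $\rho=(1+\lambda)/2$, so that $\lambda<\rho<1$. For $0<M\leqslant n$, (29) and the Cauchy–Schwarz inequality give

$$\int_0^M|G_z|^2dt\leqslant C\sum_{i\leqslant2M}z_i^2+CM\Big(\sum_{i>2M}\frac{|z_i|}i\Big)^2\leqslant C\sum_{i\leqslant2M}z_i^2+C\sum_{i>2M}z_i^2\Big(\frac Mi\Big)^\rho.$$

Write $t^{-\lambda}=n^{-\lambda}+\lambda\int_t^nM^{-\lambda-1}dM$ and change the order of integration. This yields $\int_0^nt^{-\lambda}|G_z|^2dt\leqslant C\sum_ii^{-\lambda}z_i^2$. ∎

## 6 Concluding Remarks

For the noise class S1–S3 and oracle risks up to $n^{-\varepsilon}\operatorname{tr}\Sigma$, conditions (11) and (12) describe, up to constants, all remainders attainable for smoothing splines. Condition (12) links different values of the oracle risk: a smaller remainder for easy signals forces a larger one for harder signals. Not knowing the color enters the conditions only through the factors $\log^2n$ and $\log^4n$.

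The results have several limits. Condition S3 is not needed when the covariance is known, so Theorem 1 does not contain the result of [7]. The estimator uses $a$ and $L$, and adaptation to them is not studied. The lower bounds are proved in the sequence model (1), not for the narrower regression class (5), (6). Finally, the constants have not been optimized, and the method has not been tested numerically.
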